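# ADAPTATION TO THE SEMI-NORM IN THE FUNCTIONAL NONPARAMETRIC REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is regressed on a Gaussian random curve with unknown covariance, and the regression function is estimated at a fixed curve. The accuracy of kernel smoothing depends above all on the semi-norm used to compare curves. We build a single estimator which competes with every semi-norm for which the regression function is Lipschitz, without any list of candidates. The small ball probability of the ambient norm enters its oracle inequality only through its logarithm. A lower bound identifies the price of an unknown semi-norm, up to logarithmic factors, for every covariance and every curve in the support of the design. For a Brownian covariate and a function of $k$ unknown indices, the minimax rate is $n^{-2/(k+4)}$ at almost every curve, whereas a known semi-norm gives $n^{-2/(k+2)}$. We also show that no such oracle inequality holds for Hölder exponents below one.

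**Keywords:** Functional data analysis. Semi-norm selection. Pointwise risk. Oracle inequality. Small ball probability.

**AMS Subject Classification 2020:** 62G08; 62R10; 62C20.

## 1. Introduction

**1.1. Statistical model.** When the observations are curves, there is no canonical way to decide which of them are close to each other. Any local method of Functional Data Analysis rests on such a decision (Ferraty and Vieu 2006). We ask whether it can be left to the data in the model
$$Y=m(X)+\varepsilon. \tag{1}$$
Here $X$ takes its values in a separable Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle,\|\cdot\|)$, and the centred noise $\varepsilon$ is independent of $X$. We observe $n\ge4$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A curve $x_0\in\mathbb H$ is fixed, and an estimator $\check m$ of $m(x_0)$ is judged by $\mathbb E[(\check m-m(x_0))^2]$.

**1.2. State of the art and motivation.** For a semi-norm $d$ and a bandwidth $h>0$, the basic estimator and the associated small ball probability are
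$$\widehat m_{d,h}=\frac{\sum_{i}Y_i\mathbf 1_{\{d(X_i-x_0)\le h\}}}{\sum_{i}\mathbf 1_{\{d(X_i-x_0)\le h\}}},\qquad \varphi_d(h)=\mathbb P(d(X-x_0)\le h), \tag{2}$$
with $0/0=0$. We write $\varphi$ when $d=\|\cdot\|$.

The choice of $h$ is well understood. Rachdi and Vieu (2007) and Benhenni et al. (2007) analyse cross-validation. Chagny and Roche (2016) prove a nonasymptotic pointwise oracle inequality for a rule of Goldenshluger–Lepski type, with $d=\|\cdot\|$. For processes such as Brownian motion the resulting rates are logarithmic, and this cannot be avoided over the whole smoothness class (Mas 2012).

The usual remedy is a semi-norm with heavier balls, for which $m$ is still regular (Ferraty and Vieu 2006; Geenens 2011). Such a semi-norm depends on $m$, and projection semi-norms chosen in advance do not improve the worst-case rates (Chagny and Roche 2014). Chagny and Roche (2016, Section 1.3) therefore raise the question of a data-driven semi-norm, and leave it open.

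The closest results are of two kinds. For global losses, cross-validation selects a single index (Ait-Saïdi et al. 2008) or the parameters of a given family of semi-metrics (Timmermans et al. 2013). Chen et al. (2011) obtain polynomial rates in functional index models without addressing their optimality.

For the pointwise loss, the theory is finite-dimensional. Goldenshluger and Lepski (2008) select among kernels of arbitrary orientation in white noise. In regression, an unknown index costs a logarithm (Lepski and Serdyukova 2014). Serdyukova (2026) extends the lower bound to several indices and lists the upper bound as open. At a fixed curve, optimal rates are known in the functional linear model, where they depend on the smoothness of the curve (Cai and Hall 2006).

**1.3. Contribution and overview.** For a Gaussian covariate with unknown covariance, we construct one estimator $\widetilde m$ such that, up to powers of $\ln n$,
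$$\mathbb E[(\widetilde m-m(x_0))^2]\le C\inf_{d}\inf_{h>0}\left\{h^2+\frac{1+\ln(1/\varphi(h))}{n\varphi_d(h)}\right\}. \tag{3}$$
The first infimum runs over all semi-norms $d\le\|\cdot\|$ for which $m$ is 1-Lipschitz. The ambient space thus costs a factor $\ln(1/\varphi(h))$ in the variance, in place of $1/\varphi(h)$. Theorem 1 gives a refined form of this factor, and Theorem 2 shows that the refined form is optimal up to logarithms. In contrast with finite dimension, the price can be a power of $n$.

Two obstacles have to be overcome. First, balls of different semi-norms are not nested, so the auxiliary bandwidth $h\vee h'$ of Chagny and Roche has no analogue. The convolution of two kernels, used by Goldenshluger and Lepski, may sit where there are no observations. We keep their principle of a symmetric auxiliary estimator, but build it along a path of Gaussian measures which remain dominated by the design. Second, searching for directions and extrapolating from the sample to $x_0$ each have a polynomial cost. We show that the two tasks can be separated, so that their costs add instead of multiplying.

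Section 2 gives the assumptions and the benchmark. Section 3 defines the estimator and states the results, which are proved in Section 4. The results describe what is statistically possible: we claim no computational efficiency, and the powers of $\ln n$ are not optimised.

## 2. Risk of an estimator with fixed semi-norm

**2.1. Assumptions.** Let $\mathcal S$ be the set of semi-norms $d$ on $\mathbb H$ with $d\le\|\cdot\|$. We call $d$ *Hilbertian* if $d^2$ is a quadratic form.

- $(H_X)$ $X$ is centred Gaussian, and its covariance operator satisfies $\operatorname{tr}\Gamma\le1$.
- $(H_\varepsilon)$ $\mathbb E|\varepsilon|^l\le l!/2$ for every integer $l\ge2$.
- $(H_{m,d})$ $|m|\le1$ and $|m(x)-m(x')|\le d(x-x')$ for all $x,x'\in\mathbb H$.

The unit constants are obtained by rescaling $X$ and $Y$, so upper bounds on the corresponding scales are taken as known. Neither $\Gamma$ nor $d$ is known. We denote by $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of $\Gamma$, and by $(e_j)$ its eigenvectors.

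Semi-norms based on projections, indices or, in a Sobolev space, derivatives are Hilbertian. Every bounded 1-Lipschitz function also has a best semi-norm, $d_m(u)=\sup_{x,\,t>0}|m(x+tu)-m(x)|/t$, which need not be Hilbertian or of finite rank.

**2.2. Upper bound for the risk.** Our benchmark is Proposition 1 of Chagny and Roche (2016), written for a semi-norm.

**Proposition 1.** *Under $(H_\varepsilon)$ and $(H_{m,d})$, for all $h>0$,*
$$\mathbb E[(\widehat m_{d,h}-m(x_0))^2]\le h^2+\frac{2}{n\varphi_d(h)}. \tag{4}$$

Indeed, if $J$ observations fall in the ball, the conditional risk is at most $h^2+2/(J+1)$, and $J$ is binomial.

## 3. Adaptive estimation

**3.1. Semi-norm and bandwidth selection.** Put $\ell=\ln n$ and $K=\lceil\ell^6\rceil$. We write $Qu=\int u\,dQ$, and $P_V$ for the orthogonal projection on $V$. An inequality between measures is meant on all Borel sets. Split the sample into four blocks of size $n_0=\lfloor n/4\rfloor$, with uncentred empirical covariance operators $\widehat\Gamma_1,\dots,\widehat\Gamma_4$.

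We use a minimum distance fit in the spirit of Yatracos (1985). Let $\mathcal V\subset\mathbb H$ be a finite-dimensional subspace, and let $p>0$. Let $\mathcal U$ be the class of sets
$$\{z\in\mathcal V:\ q_1(\Theta z)>0,\ q_2(\Theta z)>0\},$$
where $\Theta:\mathcal V\to\mathbb R^{3K}$ is linear and $q_1,q_2$ are *quadratic*, meaning polynomials of degree at most two. Given a block, put $Z_i=P_{\mathcal V}X_i$, and let $\widehat\gamma$ be the centred Gaussian law with the empirical covariance of the $Z_i$. The *fit of order $j$ on $\mathcal V$* minimises
$$\operatorname{crit}(u)=\sup_{U\in\mathcal U}\frac{\big|n_0^{-1}\sum_iY_i\mathbf 1_U(Z_i)-\widehat\gamma(u\mathbf 1_U)\big|}{\widehat\gamma(U)+p} \tag{5}$$
over Borel functions $u:\mathcal V\to[-1,1]$ which depend only on the projection on some subspace of dimension at most $j$.

For a target accuracy $h\in(0,1]$, Steps 1 to 3 define an estimator $\widehat m_h$.

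*Step 1: a direction pointing at $x_0$.* Let $t_0=\ell^2/n$ and $t_1=h^2/\ell^7$. Let $\mathbb H_j$ be spanned by the eigenvectors of $\widehat\Gamma_1$ with eigenvalue at least $t_j$. Let $x_1$ minimise $\langle\widehat\Gamma_1^{-1}x,x\rangle$ over $x\in\mathbb H_0$ with $\|x-x_0\|\le2h$. With inverses taken in $\mathbb H_0$, set
$$R^2=1+\langle\widehat\Gamma_1^{-1}x_1,x_1\rangle,\qquad N=1+\dim\mathbb H_1,\qquad p=\frac{\ell^{28}(N+R^2)}{nh^2},$$
$$w=\frac{n_0-\dim\mathbb H_0+1}{n_0}\,(P_{\mathbb H_0}\widehat\Gamma_2P_{\mathbb H_0})^{-1}x_1 .$$

*Step 2: dimension reduction.* Let $\widehat f$ be the fit of order $2K$ on $\mathcal G=\mathbb H_1+\mathbb Rw$, computed from block 3. Let $\mathcal E$ be spanned by $w$ and the subspace on which $\widehat f$ depends. Let $\widehat g$ be the fit of order $3K$ on $\mathcal E$, computed from block 4. The order imposes no restriction here, since $\dim\mathcal E\le2K+1$. Put $\widehat S=P_{\mathcal E}\widehat\Gamma_4P_{\mathcal E}$ and $a=\widehat Sw$. The point $a$ represents $x_0$ in $\mathcal E$.

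*Step 3: selection of a window.* A *window* is a nondegenerate Gaussian law $Q=\mathcal N(y,\Sigma)$ on $\mathcal E$ such that
$$Q\le p^{-1}\mathcal N\big(0,(1-1/K)\widehat S\big),\qquad (y-a)^\top\Sigma^{-1}(y-a)\le49K\ell R^2. \tag{6}$$
It is a Gaussian kernel for the semi-norm $\|\Sigma^{-1/2}P_{\mathcal E}\cdot\|$. Let $\mathcal W$ be the set of windows, and define
$$q_Q(z)=(y-a)^\top\Sigma^{-1}(z-y)+\tfrac12\big\{(z-y)^\top\Sigma^{-1}(z-y)-\dim\mathcal E\big\}.$$
For a second window $Q'=\mathcal N(y',\Sigma')$, let $Q_s=\mathcal N(sy+(1-s)y',\,s\Sigma+(1-s)\Sigma')$ and
$$T_{Q,Q'}u=\int_0^1Q_s\big((1+q_{Q_s})u\big)\,ds. \tag{7}$$
This expression is symmetric in $(Q,Q')$, and $T_{Q,Q'}\widehat g$ is our auxiliary estimator. We set
$$\widehat A(Q)=\sup_{Q'\in\mathcal W}\big|T_{Q,Q'}\widehat g-Q'\widehat g\big|,\qquad \widehat Q=\operatorname*{argmin}_{Q\in\mathcal W}\widehat A(Q),\qquad \widehat m_h=\widehat Q\widehat g. \tag{8}$$

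If $p>1$, or if one of these objects is undefined, we put $\widehat m_h=0$. The minima in (5) and (8) are taken up to $1/n$ over countable dense families, which ensures measurability.

*Step 4: selection of $h$.* Let $\mathcal H_n=\{2^{-j}:0\le j\le\log_2n\}$, and let $C_0$ be the numerical constant of Proposition 2 below. Following Lepski (1990), we set
$$\widehat h=\min\big\{h\in\mathcal H_n:\ |\widehat m_h-\widehat m_{h'}|\le2C_0h'\ \text{ for all }h'\in\mathcal H_n,\ h'\ge h\big\},\qquad\widetilde m=\widehat m_{\widehat h}. \tag{9}$$

**3.2. Theoretical results.** The price of adaptation involves two nonincreasing functions,
$$D(h)=\#\{j:\lambda_j\ge h^2\},\qquad I(h)=\inf\{\|u\|^2:\ \|\Gamma^{1/2}u-x_0\|\le h\}.$$
The first counts the directions visible at resolution $h$. The second is the decentring function of Gaussian small ball theory (Kuelbs et al. 1994), and measures how far one must extrapolate to reach $x_0$. Put
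$$\Lambda_n(h)=1+D(h/\ell^4)+I(h),\qquad\psi(h)=1+\ln(1/\varphi(h)).$$
Let $\kappa_d=1$ if $d$ is Hilbertian, and $\kappa_d=\ell^3$ otherwise.

**Proposition 2.** *Assume $(H_X)$, $(H_\varepsilon)$, and $(H_{m,d})$ for some $d\in\mathcal S$. There are numerical constants $C_0,C$ such that, if $h\in(0,1]$ satisfies*
$$\varphi_d(h/\kappa_d)\ge\frac{\ell^{29}\Lambda_n(h)}{nh^2}, \tag{10}$$
*then $|\widehat m_h-m(x_0)|\le C_0h$ with probability at least $1-Cn^{-2}$.*

**Theorem 1.** *Assume $(H_X)$ and $(H_\varepsilon)$. There are numerical constants $C,C'$ such that, for every $x_0\in\mathbb H$ and every $d\in\mathcal S$ for which $(H_{m,d})$ holds,*
$$\mathbb E[(\widetilde m-m(x_0))^2]\le C\inf_{h>0}\left\{\kappa_d^2h^2+\frac{\ell^{29}\Lambda_n(h)}{n\varphi_d(h)}\right\}\le C'\inf_{h>0}\left\{\kappa_d^2h^2+\frac{\ell^{37}\psi(h)}{n\varphi_d(h)}\right\}. \tag{11}$$

Nothing is assumed on the decay of the eigenvalues or of the small ball probabilities. For Hilbertian semi-norms, the bias term is that of (4) up to a constant. For $d=\|\cdot\|$, we have $\psi(h)\le1+\ell$ whenever $n\varphi(h)\ge1$. We then recover the Lipschitz case of the bound of Chagny and Roche (2016), with a higher power of $\ln n$ in the variance term.

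**3.3. Rates of convergence.** For an integer $k\ge1$ and $c>0$, let $\mathcal M_k(c)$ be the set of functions satisfying $(H_{m,d})$ for some $d\in\mathcal S$ with $\varphi_d(t)\ge ct^k$ on $(0,1]$. Typical members are Lipschitz functions of $k$ linear indices with a well-conditioned covariance matrix. If $d$ were known, (4) would give the rate $n^{-2/(k+2)}$. Define
$$h_n=\inf\{h>0:\ nh^{k+2}\ge1+D(h)+I(h)\}.$$

**Theorem 2.** *Assume $(H_X)$, $\lambda_k>0$ and $\varepsilon\sim\mathcal N(0,1)$, and let $x_0$ lie in the support of $X$. For every small enough $c>0$, there is a constant $C$ such that, for large $n$,*
$$C^{-1}\ell^{-2}h_n^2\le\inf_{\check m}\sup_{m\in\mathcal M_k(c)}\mathbb E[(\check m-m(x_0))^2]\le\sup_{m\in\mathcal M_k(c)}\mathbb E[(\widetilde m-m(x_0))^2]\le C\ell^{29}h_n^2 .$$
*The lower bound holds even if $\Gamma$ is known and $m$ is a function of $k$ linear indices.*

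**Corollary 1.** *Up to powers of $\ln n$, the minimax risk in Theorem 2 is as follows, where "almost every" refers to the law of $X$.*

- *If $\lambda_j$ decays at least exponentially, it is $n^{-2/(k+2)}$ at almost every $x_0$.*
- *If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, it is $n^{-2/(k+2+\mu)}$, with $\mu=2/(\alpha-1)$ at almost every $x_0$, and $\mu=2/\alpha$ at every $x_0\in\Gamma^{1/2}\mathbb H$.*

For Brownian motion, $\alpha=2$. The rate is $n^{-2/(k+4)}$ at a typical path, and $n^{-2/(k+3)}$ at a path of finite energy.

With polynomial decay, the simpler factor $\psi$ in (3) is itself of the optimal order $h^{-2/(\alpha-1)}$ at almost every curve. This follows from the estimate of $I$ in Section 4.6, the shift inequality $\varphi(2h)\ge e^{-I(h)/2}\mathbb P(\|X\|\le h)$, and the classical estimate $-\ln\mathbb P(\|X\|\le h)\asymp h^{-2/(\alpha-1)}$ (see Li and Shao 2001).

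Finally, the restriction to Lipschitz functions is not due to our method. Under a Hölder condition of exponent $\beta<1$, a known semi-norm gives (4) with $h^{2\beta}$ in place of $h^2$. The corresponding version of (11) is false for every estimator.

**Proposition 3.** *Assume $(H_X)$ and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. Let $\beta\in(0,1)$ and $A>0$. For almost every $x_0$, there is $\eta>0$ with the following property. For large $n$ and any estimator $\check m$, there are a Hilbertian $d\in\mathcal S$, a bandwidth $h\le1$, and a function $m$ with $|m|\le1$ and $|m(x)-m(x')|\le d(x-x')^\beta$, such that*
$$\mathbb E[(\check m-m(x_0))^2]\ge n^\eta\left\{h^{2\beta}+\frac{h^{-A}}{n\varphi_d(h)}\right\}.$$

## 4. Proofs

In Sections 4.1 to 4.4, $\lesssim$ and $C$ involve numerical constants only. We may assume that $n$ exceeds a numerical constant, since Proposition 2 and Theorem 1 are otherwise trivial. An event is *likely* if its probability is at least $1-Cn^{-2}$.

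On a Euclidean space, $|\cdot|$ is the norm, $\gamma$ is the standard Gaussian law, and $\xi\sim\gamma$. For a subspace $V$, we write $u_V$ for the conditional expectation of $u$ given $P_V$ under $\gamma$. A function is *$\delta$-Lipschitz* if $|u(z)-u(z')|\le\delta(z-z')$.

### 4.1. Preliminary results

*4.1.1. Classical inequalities.* Let $W$ be a centred Gaussian vector with covariance $S$, and let $d$ be a continuous semi-norm.

**(F1)** $\mathbb P(d(W+x)\le b)\le\mathbb P(d(W)\le b)$ for all $x$ (Anderson 1955). Moreover, $\mathbb E\,d(W)$ is nondecreasing in $S$.

**(F2)** If $u$ has Euclidean Lipschitz constant $\sigma$, then $\gamma(\pm(u-\gamma u)\ge t)\le e^{-t^2/(2\sigma^2)}$. The same bounds hold for $d(W)$ if $d(S^{1/2}\cdot)\le\sigma\|\cdot\|$ (see Li and Shao 2001). In that case, (F1) shows that for $W'$ independent of $W$,
$$\mathbb P(d(W+W')\le b)\ge1/n\quad\Longrightarrow\quad\mathbb E\,d(W)\le b+\sigma\sqrt{2\ell}. \tag{12}$$

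**(F3)** If $Q$ is Gaussian and $q$ is quadratic with $Qq^2=1$, then $Q(|q|>t)\le Ce^{-t/C}$ (Janson 1997, Theorem 6.7).

**(F4)** If $\|S\|\le1$ and $\operatorname{tr}S\le n$, it is likely that the empirical covariance of $n_0$ copies of $W$ is within $C\sqrt{(\operatorname{tr}S+\ell)/n}$ of $S$ in operator norm (Koltchinskii and Lounici 2017).

**(F5)** Any $M$ polynomials of degree at most three in $v$ real variables realise at most $(CM)^v$ sign vectors (Warren 1968; Goldberg and Jerrum 1995).

**(F6)** Suppose a class of events has at most $e^v$ traces on any $2n_0$ points, with $v\ge\ell$. Then it is likely that every event $U$ in the class has empirical frequency within $C\{\sqrt{\mathbb P(U)v/n}+v/n\}$ of $\mathbb P(U)$ (Boucheron et al. 2005, Theorem 5.1).

*4.1.2. Gaussian windows.* Derivatives of bounded functions are understood in the sense of distributions.

**Lemma 1.** *Let $Q=\mathcal N(y,\Sigma)$ and $Q'$ be nondegenerate Gaussian laws on a Euclidean space, and let $u$ be bounded and Borel.*

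*(i) For $S>0$, the logarithm of $\sup dQ/d\mathcal N(0,S)$ equals*
$$\Psi_S(y,\Sigma)=\tfrac12\ln\frac{\det S}{\det\Sigma}+\sup_\theta\big\{\theta^\top y-\tfrac12\theta^\top(S-\Sigma)\theta\big\},$$
*which is convex in $(y,\Sigma)$.*

*(ii) With $L_Q=\partial_{y-a}+\frac12\operatorname{tr}(\Sigma\nabla^2)$,*
$$T_{Q,Q'}u-Q'u=\int_0^1Q_s(L_Qu)\,ds. \tag{13}$$

*(iii) Let $0\le sM\le\Sigma$ with $s>0$. Then $Q(\operatorname{tr}M\nabla^2u)=Q(qu)$ for a quadratic $q$, not depending on $u$, with $\|q\|_{L^2(Q)}\le\sqrt{2\operatorname{rank}M}/s$. If $u$ is $\delta$-Lipschitz for a semi-norm $\delta$, then*
$$|Q(\operatorname{tr}M\nabla^2u)|\le s^{-1/2}\,\mathbb E\,\delta(M^{1/2}\xi).$$

*Proof.* (i) In the log-likelihood ratio, write $\frac12z^\top S^{-1}z=\sup_\theta\{\theta^\top z-\frac12\theta^\top S\theta\}$ and maximise over $z$ first. Convexity holds because $-\ln\det$ is convex and the second term is a supremum of affine functions.

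(ii) Let $k(s)=Q_su$. The heat equation gives $k'(s)=Q_s((L_Q-L_{Q'})u)$. Gaussian integration by parts gives $Q_s(q_{Q_s}u)=Q_s(L_{Q_s}u)$. Since $L_{Q_s}=L_Q-(1-s)(L_Q-L_{Q'})$,
$$T_{Q,Q'}u=\int_0^1\{k(s)-(1-s)k'(s)\}\,ds+\int_0^1Q_s(L_Qu)\,ds.$$
The first integral equals $k(0)=Q'u$.

(iii) Let $M'=\Sigma^{-1/2}M\Sigma^{-1/2}\le s^{-1}\mathrm{Id}$. Integration by parts gives $q(y+\Sigma^{1/2}z)=z^\top M'z-\operatorname{tr}M'$, whose squared norm is $2\operatorname{tr}M'^2$.

For the last claim, we may mollify $u$. Write $Z\sim Q$ as $Z'+\sqrt sM^{1/2}\xi$, with $Z'$ independent of $\xi$. Then $\sqrt s\,Q(\operatorname{tr}M\nabla^2u)=\mathbb E\langle\nabla u(Z),M^{1/2}\xi\rangle$, and $|\langle\nabla u,\cdot\rangle|\le\delta$. ∎

Identity (13) explains rule (8): its right-hand side differentiates $u$ only in the directions in which $Q$ moves away from $a$. The next lemma turns a ball of any semi-norm into a Gaussian law with almost the same mass.

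**Lemma 2.** *Let $\delta$ be a semi-norm on a Euclidean space. Let $\Omega$ be a closed convex set with $\delta$-diameter at most $b$ and $\gamma(\Omega)\ge1/n$. There exist $y\in\Omega$ with $|y|^2\le2\ell$, a subspace $V\ni y$ with $\dim V\le2\ell+1$, and a matrix $0<\Sigma_1\le\mathrm{Id}$ equal to the identity on $V^\perp$, such that:*

*(i) $\mathcal N(y,\Sigma_1)\le C\sqrt\ell\,\gamma(\Omega)^{-1}\gamma$;*

*(ii) $\mathbb E\,\delta(\Sigma_1^{1/2}\xi)\lesssim b\sqrt\ell$, and $\delta\le eb|\cdot|$ on $V^\perp$;*

*(iii) if $\delta$ is Hilbertian, then $\mathbb E\,\delta(\Sigma_1^{1/2}\xi)\le eb$, and $\delta\le ebK^{-1/2}|\cdot|$ on a subspace of codimension at most $2K$.*

*Proof.* Let $\nu=\gamma(\cdot\,|\,\Omega)$ have mean $y\in\Omega$ and covariance $\Sigma_\nu$, with eigenvalues $\sigma_j^2$. Gaussian laws maximise entropy for a given covariance, so
$$\tfrac12|y|^2+\sum_j\big\{\tfrac12(\sigma_j^2-1)-\ln\sigma_j\big\}\le\mathrm{KL}(\nu,\gamma)=\ln\frac1{\gamma(\Omega)}.$$
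Each summand is nonnegative, and is at least $\frac12+\ln(1/(e\sigma_j))$. Let $V_0$ be spanned by the eigenvectors with $\sigma_j<1/e$, and let $\Sigma_0=\min(e^2\Sigma_\nu,\mathrm{Id})$ in the spectral sense. Then
$$\tfrac12|y|^2+\tfrac12\dim V_0-\tfrac12\ln\det\Sigma_0\le\ln\frac1{\gamma(\Omega)}\le\ell. \tag{14}$$
Take $V=V_0+\mathbb Ry$ and $\Sigma_1=(\Sigma_0^{-1}+yy^\top)^{-1}\le\Sigma_0$. At the point $y+z$, the log-density of $\mathcal N(y,\Sigma_1)$ with respect to $\gamma$ is at most
$$-\tfrac12\ln\det\Sigma_0+\tfrac12\ln(1+|y|^2)+\tfrac12|y|^2+y^\top z-\tfrac12(y^\top z)^2.$$
The last two terms sum to at most $1/2$, so (14) gives (i).

If $|\langle\theta,\cdot\rangle|\le\delta$, then $\theta^\top\Sigma_\nu\theta\le b^2$. By duality, $\delta(\Sigma_0^{1/2}\cdot)\le eb|\cdot|$. In particular, $\delta\le eb|\cdot|$ on $V_0^\perp$. Apply (12) to $W=P_{V_0^\perp}\xi$ and $W'=P_{V_0}\xi-y$. This yields
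$$\mathbb E\,\delta(\Sigma_0^{1/2}\xi)\le eb\sqrt{\dim V_0}+b+eb\sqrt{2\ell},$$
and (ii) follows from (F1).

If $\delta$ is Hilbertian, then $\mathbb E\,\delta^2(\Sigma_0^{1/2}\xi)\le e^2\int\delta^2(z-y)\,d\nu(z)\le e^2b^2$. The form $\delta^2$ therefore has trace at most $e^2b^2$ on $V_0^\perp$. Removing its $K$ leading eigenvectors proves (iii). ∎

*4.1.3. The minimum distance fit.* For $p\in[1/n,1]$, put
$$\|u\|_*=\sup_{U\in\mathcal U}\frac{|\gamma(u\mathbf 1_U)|}{\gamma(U)+p}.$$

**Lemma 3.** *Suppose that, after a linear change of coordinates, the $Z_i$ in (5) have law $\gamma$ in dimension at most $N'$, where $N'\ge1$. Let $f(z)=\mathbb E[Y|Z=z]$, and assume $\tau:=K\sqrt{N'\ell/(np)}\le1/\ell$. It is likely that the fit $\widehat u$ of order $j\le3K$ satisfies*
$$\|\widehat u-f\|_*\lesssim\inf_u\|u-f\|_*+\tau,$$
*where the infimum is over the competing functions.*

*Proof.* Let $\mathbb P_n$ be the empirical measure of the block. A set $U\in\mathcal U$ is described by $O(K^2N')$ parameters. Membership of a given point depends on the signs of two cubic polynomials in these parameters. By (F5), the events $\{Z\in U,\ m(X)>t\}$ have at most $e^v$ traces on $2n_0$ points, with $v=CK^2N'\ell\lesssim n\tau^2p$.

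Apply (F6), and integrate over $t$ using $m=-1+\int_{-1}^1\mathbf 1_{\{m>t\}}dt$. Uniformly in $U$, both $\mathbb P_n\mathbf 1_U$ and $\mathbb P_n(m\mathbf 1_U)$ are then within $C\tau(\gamma(U)+p)$ of their means. Conditionally on the $X_i$, Bernstein's inequality and a union bound over the traces give $|\mathbb P_n(\varepsilon\mathbf 1_U)|\lesssim\sqrt{v\,\mathbb P_n\mathbf 1_U/n}+v/n$. It is thus likely that
$$|\mathbb P_n(Y\mathbf 1_U)-\gamma(f\mathbf 1_U)|\lesssim\tau(\gamma(U)+p)\quad\text{for all }U\in\mathcal U. \tag{15}$$

By (F4), it is likely that the covariance of $\widehat\gamma$ is within $C\tau/K$ of the identity. Each function $u\mathbf 1_U$ depends on a subspace of dimension at most $6K$. On any such subspace, the log-ratio of the marginal densities of $\widehat\gamma$ and $\gamma$ is $O(\tau)$ on $\{|z|^2\le100K\}$. Both marginals give the complement a mass at most $e^{-K}\le\tau p$. Hence, for all $u$ and $U$,
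$$|\widehat\gamma(u\mathbf 1_U)-\gamma(u\mathbf 1_U)|\lesssim\tau(\gamma(U)+p). \tag{16}$$

Taking $u=1$ shows that $\widehat\gamma(U)+p$ and $\gamma(U)+p$ agree within a factor two. By (15) and (16), $\operatorname{crit}(u)\le2\|u-f\|_*+C\tau$ and $\|u-f\|_*\le2\operatorname{crit}(u)+C\tau$. The claim follows. ∎

**Lemma 4.** *In dimension at most $3K$, let $Q\le Cp^{-1}\gamma$ be Gaussian, let $q$ be quadratic, and let $|u|\le2$. Then*
$$|Q(qu)|\lesssim\ell\,(\|u\|_*+1/n)\,\|q\|_{L^2(Q)}.$$

*Proof.* Assume $Qq^2=1$. The logarithm of $\rho=dQ/d\gamma$ is quadratic, so $\{\rho>r,\ \pm q>t\}\in\mathcal U$ for $r>0$. Therefore
$$|Q(u\mathbf 1_{\{\pm q>t\}})|\le\|u\|_*\int_0^{C/p}\{\gamma(\rho>r)+p\}\,dr\lesssim\|u\|_*.$$
Integrate this bound over $0<t\le C'\ell$, with $C'$ large enough. For larger $t$, use (F3) and $|u|\le2$. ∎

*4.1.4. The functions $D$ and $I$.*

**Lemma 5.** *If $I(h)>\rho^2>0$, there is $\theta\in\mathbb H$ such that*
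$$\|\theta\|\le1,\qquad\langle\theta,x_0\rangle=h,\qquad\|\Gamma^{1/2}\theta\|\le h/\rho. \tag{17}$$
*Moreover, $\Lambda_n(h)\lesssim\ell^8\psi(h)$.*

*Proof.* The weakly compact convex set $\{\Gamma^{1/2}u+z:\|u\|\le\rho,\ \|z\|\le h\}$ does not contain $x_0$. Some unit vector $\theta'$ therefore satisfies $\langle\theta',x_0\rangle>h+\rho\|\Gamma^{1/2}\theta'\|$. Then $\theta=h\theta'/\langle\theta',x_0\rangle$ satisfies (17).

We also get $\varphi(h)\le\mathbb P(\langle\theta',X\rangle>\rho\|\Gamma^{1/2}\theta'\|)\le e^{-\rho^2/2}$, whence $I(h)\le2\psi(h)$. Finally, by (F1),
$$\varphi(h)\le e^{1/2}\,\mathbb Ee^{-\|X\|^2/(2h^2)}=e^{1/2}\prod_j(1+\lambda_j/h^2)^{-1/2}.$$
Thus $\psi(h)\ge\frac12D(h/\ell^4)\ln(1+\ell^{-8})$. ∎

### 4.2. Proof of Proposition 2

Put $r=h/\kappa_d$ and $\Lambda=\Lambda_n(h)$. Condition (10) implies
$$nh^2\ge\ell^{29}\Lambda,\qquad\varphi_d(r)\ge2/n. \tag{18}$$
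In particular, $t_0\le t_1$, so $\mathbb H_1\subset\mathbb H_0$. Each block is studied conditionally on the previous ones, and we work on the intersection of the likely events met along the way.

• **Step 1. The first block.** By (F4), applied to $(\Gamma+t_0)^{-1/2}X$, it is likely that $\frac12(\Gamma+t_0)\le\widehat\Gamma_1+t_0\le\frac32(\Gamma+t_0)$. As quadratic forms, we then have, for $j=0,1$,
$$\Gamma\ge\widehat\Gamma_1/3\ \text{ on }\mathbb H_j,\qquad\Gamma\le3t_j\ \text{ on }\mathbb H_j^\perp. \tag{19}$$
The min-max principle gives $\dim\mathbb H_0\le3n/\ell^2$ and $\dim\mathbb H_1\le D(h/\ell^4)$.

Let $u$ attain $I(h)$, and put $x=P_{\mathbb H_0}\Gamma^{1/2}u$. By (18) and (19), $\|x-x_0\|\le h+\sqrt{3t_0}\|u\|\le2h$. For $\theta\in\mathbb H_0$, we have $\langle\theta,x\rangle^2\le3\langle\widehat\Gamma_1\theta,\theta\rangle\|u\|^2$. Hence $x_1$ exists and $R^2\le1+3I(h)$. It follows that
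$$N+R^2\le3\Lambda,\qquad1/n\le p\le3\varphi_d(r)/\ell. \tag{20}$$

• **Step 2. The second block.** We show that it is likely that
$$\|\Gamma w-x_0\|\le4h,\qquad\|\Gamma^{1/2}w\|\le4R. \tag{21}$$
This is clear if $x_1=0$. Otherwise, let $\theta_*$ and $\widehat\theta$ minimise $\langle\Gamma\theta,\theta\rangle$ and $\langle\widehat\Gamma_2\theta,\theta\rangle$ on $\{\theta\in\mathbb H_0:\langle\theta,x_1\rangle=1\}$. Put
$$\sigma^2=\langle\Gamma\theta_*,\theta_*\rangle,\qquad\widehat\sigma^2=\frac{n_0\langle\widehat\Gamma_2\widehat\theta,\widehat\theta\rangle}{n_0-\dim\mathbb H_0+1}.$$
The Lagrange conditions give $w=\widehat\theta/\widehat\sigma^2$ and $P_{\mathbb H_0}\Gamma\theta_*=\sigma^2x_1$. By (19), $\sigma^{-2}\le3R^2$ and
$$\|\sigma^{-2}\Gamma\theta_*-x_1\|\le\sqrt{3t_0}/\sigma\le h.$$

Let $\mathbb T=\mathbb H_0\cap x_1^\perp$. The variable $\langle\theta_*,X\rangle$ is independent of $P_{\mathbb T}X$. In the Gaussian linear regression of the former on the latter, $\theta_*-\widehat\theta$ is the least squares coefficient and $\widehat\sigma^2$ is the unbiased variance estimate. Thus $\widehat\sigma^2/\sigma^2$ is a normalised chi-square variable.

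Given the regressors, $\Gamma^{1/2}(\widehat\theta-\theta_*)$ is centred Gaussian in $\Gamma^{1/2}\mathbb T$. By (F4), it is likely that its covariance is at most $(2\sigma^2/n_0)\mathrm{Id}$. Using $\dim\mathbb T\le3n/\ell^2$, $\operatorname{tr}\Gamma\le1$ and (F2), it is likely that
$$|\widehat\sigma^2/\sigma^2-1|\lesssim\sqrt{\ell/n},\qquad\|\Gamma^{1/2}(\widehat\theta-\theta_*)\|\le\sigma,\qquad\|\Gamma(\widehat\theta-\theta_*)\|\lesssim\sigma\sqrt{\ell/n}.$$
Since $\|\Gamma\theta_*\|\le\sigma$, we obtain $\|\Gamma w-\sigma^{-2}\Gamma\theta_*\|\le CR\sqrt{\ell/n}\le h$. Also $\|\Gamma^{1/2}w\|\le2\sigma/\widehat\sigma^2\le4R$. This proves (21).

• **Step 3. Whitening.** Let $G=\Gamma^{1/2}\mathcal G$. There is a standard Gaussian vector $\zeta$ in $G$ with $\langle\theta,X\rangle=\langle\Gamma^{1/2}\theta,\zeta\rangle$ for $\theta\in\mathcal G$. By (19), $\zeta$ and $P_{\mathcal G}X$ are related by a linear bijection. Definitions (5) to (8) are invariant under such bijections, so we analyse them in the coordinates $\zeta$.

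We have $X=\Gamma^{1/2}\zeta+X^\perp$, where $X^\perp$ is centred Gaussian and independent of $\zeta$. For $x\in\mathbb H$,
$$\operatorname{Var}\langle x,X^\perp\rangle\le\operatorname{Var}\langle x-P_{\mathbb H_1}x,X\rangle\le3t_1\|x\|^2.$$
Since $d\le\|\cdot\|$ and $\sqrt{t_1\ell}\le r$, (12) and (F2) give $\mathbb E\,d(X^\perp)\lesssim r$ and $\mathbb P(d(X^\perp)>Cr)\le1/n$. By (18), the closed convex set
$$\Omega=\{z\in G:\ d(\Gamma^{1/2}z-x_0)\le(C+1)r\}$$
therefore satisfies $\gamma(\Omega)\ge\varphi_d(r)/2\ge1/n$.

Put $\delta=d(\Gamma^{1/2}\cdot)\le|\cdot|$. The function $f(z)=\mathbb E[Y|\zeta=z]=\mathbb E\,m(\Gamma^{1/2}z+X^\perp)$ is $\delta$-Lipschitz. Let $y$, $V$, $\Sigma_1$ be given by Lemma 2, with $b\lesssim r$. For both values of $\kappa_d$,
$$d(\Gamma^{1/2}y-x_0)\lesssim h,\qquad|f(y)-m(x_0)|\lesssim h,\qquad\mathbb E\,\delta(\Sigma_1^{1/2}\xi)\lesssim h. \tag{22}$$
In both cases there is also a subspace $E_*$, with $\dim E_*\le2K$, such that $\delta\lesssim h\ell^{-3}|\cdot|$ on $E_*^\perp$.

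• **Step 4. The last two blocks.** Apply (F2) conditionally on $P_{E_*}\zeta$. We get $|f-f_{E_*}|\lesssim h\ell^{-5/2}$ outside a set of measure $2n^{-2}$. Hence $\|f-f_{E_*}\|_*\lesssim h\ell^{-5/2}$. Lemma 3 with $N'=N$ has $\tau\lesssim h\ell^{-15/2}$, so it is likely that
$$\|f-\widehat f\|_*\lesssim h\ell^{-5/2}. \tag{23}$$

Let $E=\Gamma^{1/2}\mathcal E$ and $g=f_E$. Lemma 3, applied on $E$ with $N'=3K$, shows that it is likely that
$$\|g-\widehat g\|_*\lesssim h\ell^{-9/2}/R. \tag{24}$$

In the new coordinates, $\widehat S$ is the empirical covariance of $P_E\zeta$, and $a=\widehat S\,\Gamma^{1/2}w$. By (F4), it is likely that $\|\widehat S-\mathrm{Id}\|\lesssim\sqrt{K/n}$. With (18), (20) and (21), this gives
$$\|\Gamma^{1/2}a-x_0\|\le5h,\qquad|a|\le5R,\qquad(1-2/K)\mathrm{Id}\le(1-1/K)\widehat S\le\mathrm{Id}. \tag{25}$$

In dimension at most $3K$, comparing determinants shows that
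$$(1-2/K)\mathrm{Id}\le S\le S'\le\mathrm{Id}\quad\Longrightarrow\quad\mathcal N(0,S)\le C\,\mathcal N(0,S'). \tag{26}$$
Every window thus satisfies $Q\le Cp^{-1}\gamma$. By (6), it also satisfies $\|1+q_Q\|_{L^2(Q)}\lesssim\ell^{7/2}R$. Both constraints in (6) are convex in $(y,\Sigma)$, the first by Lemma 1(i). The laws $Q_s$ in (7) are therefore windows too. Lemma 4 and (24) now give
$$|Q(\widehat g-g)|+|T_{Q,Q'}(\widehat g-g)|\lesssim h\qquad\text{for all }Q,Q'\in\mathcal W. \tag{27}$$

• **Step 5. An oracle window.** Let $F=E+V$, so that $\dim F\le3K$. Put $v=y-a$ and $c_1=1-3/K$. By (22) and (25), $\delta(v)\lesssim h$ and $|v|^2\le49\ell R^2$. On $F$, define
$$\Sigma=c_1\Sigma_1+\frac{vv^\top}{49K\ell R^2},\qquad\Pi=\mathcal N(y,\Sigma),$$
and let $Q^*$ be the marginal of $\Pi$ on $E$. By (22),
$$\delta(v)+\mathbb E\,\delta(\Sigma^{1/2}\xi)\lesssim h. \tag{28}$$

For $S=(1-2/K)\mathrm{Id}$, we have $S-\Sigma\ge c_1(\mathrm{Id}-\Sigma_1)$ and $\Sigma\ge c_1\Sigma_1$. The two terms of $\Psi_{\mathrm{Id}}(y,\Sigma_1)$ are nonnegative, and their sum is $O(\ell)$ by Lemma 2(i). Therefore
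$$\Psi_S(y,\Sigma)\le\tfrac{3K}2\ln(1/c_1)+c_1^{-1}\Psi_{\mathrm{Id}}(y,\Sigma_1)\le\Psi_{\mathrm{Id}}(y,\Sigma_1)+C.$$
Together with Lemma 2(i) and (20), this yields
$$\Pi\le C\ell^{-1/2}p^{-1}\,\mathcal N(0,S). \tag{29}$$
By (25) and (26), $Q^*$ satisfies the first constraint in (6). Its covariance dominates $(P_Ev)(P_Ev)^\top/(49K\ell R^2)$, which is the second constraint. Hence $Q^*\in\mathcal W$.

The following lemma, proved in Section 4.3, shows that restricting to $E$ loses nothing.

**Lemma 6.** *On the events above, $|Q^*g-m(x_0)|\lesssim h$, and $|T_{Q^*,Q'}g-Q'g|\lesssim h$ for all $Q'\in\mathcal W$.*

With (27), it gives $\widehat A(Q^*)\lesssim h$. By the symmetry of $T$,
$$|\widehat Q\widehat g-Q^*\widehat g|\le|\widehat Q\widehat g-T_{Q^*,\widehat Q}\,\widehat g|+|T_{\widehat Q,Q^*}\widehat g-Q^*\widehat g|\le\widehat A(Q^*)+\widehat A(\widehat Q)\le2\widehat A(Q^*)+\frac1n.$$
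Finally, $|Q^*\widehat g-m(x_0)|\lesssim h$ by (27) and Lemma 6. ∎

### 4.3. Proof of Lemma 6

We work on $F$, and regard $g$ and $\widehat f$ as functions of $P_Ez$. Let $u=f_F-\widehat f$. Cylinders over the sets of $\mathcal U$ in $F$ belong to $\mathcal U$ in $G$, so (23) gives $\|u\|_*\lesssim h\ell^{-5/2}$.

Fix $Q'\in\mathcal W$. Let $\Pi_s$ be the Gaussian law whose mean and covariance interpolate linearly between $\Pi_0=Q'\otimes\gamma_{F\ominus E}$ and $\Pi_1=\Pi$. Its covariance dominates $s\Sigma$. Its marginal on $E$ is the law $Q_s$ used in $T_{Q^*,Q'}$. Put $\overline\Pi_s=Q_s\otimes\gamma_{F\ominus E}$. By (26), (29) and Lemma 1(i), both $\Pi_s$ and $\overline\Pi_s$ are at most $Cp^{-1}\gamma$.

Let $q$ be quadratic, and let $\bar q$ be its conditional expectation given $P_Ez$ under $\Pi_s$. Then $\bar q$ is quadratic, and $\|\bar q\|_{L^2(\overline\Pi_s)}\le\|q\|_{L^2(\Pi_s)}$. Since $u_E=g-\widehat f$, we have $\Pi_s(q(f_F-g))=\Pi_s(qu)-\overline\Pi_s(\bar qu)$. Lemma 4 gives
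$$|\Pi_s(q(f_F-g))|\lesssim h\ell^{-3/2}\|q\|_{L^2(\Pi_s)}. \tag{30}$$

• **The value $Q^*g$.** Taking $q=1$ and $s=1$ in (30) gives $|Q^*g-\Pi f_F|\lesssim h$. By (28), $|\Pi f_F-f_F(y)|\lesssim h$. Since $P_{G\ominus F}\le\Sigma_1$ on $G$, (F1) and (22) give $|f_F(y)-f(y)|\lesssim h$. The first claim now follows from (22).

For the second claim, (13) shows that
$$T_{Q^*,Q'}g-Q'g=\int_0^1\Pi_s\big(\partial_vg+\tfrac12\operatorname{tr}\Sigma\nabla^2g\big)\,ds. \tag{31}$$

• **The first-order term.** The vector $v$ may be as long as $R$. However, $a\in E$, so the component $v'=v-P_Ev$ satisfies $|v'|\le|y|\le\sqrt{2\ell}$. This is what separates the two costs. We have
$$\Pi_s(\partial_vg)=\overline\Pi_s(\partial_{P_Ev}f_F)=\overline\Pi_s(\partial_vf_F)-\overline\Pi_s(\partial_{v'}f_F).$$
The first term on the right is at most $\delta(v)\lesssim h$ in absolute value.

For the second, integrate by parts on $F\ominus E$. As $\widehat f$ does not depend on these coordinates, $\overline\Pi_s(\partial_{v'}f_F)=\overline\Pi_s(\langle v',\cdot\rangle u)$. By Lemma 4, this is $O(h/\ell)$. Hence $|\Pi_s(\partial_vg)|\lesssim h$.

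• **The second-order term.** Let $F_0=P_EV+(\mathrm{Id}-P_E)V+\mathbb Ra$. This space has dimension $O(\ell)$, contains $V$ and $v$, and is stable under $P_E$. Therefore $\Sigma=M+c_1P_{F\ominus F_0}$, with $0\le M\le\Sigma\le\mathrm{Id}$ and $\operatorname{rank}M\lesssim\ell$. The projections $P_E$ and $P_{F_0}$ commute, and $g$ depends only on $P_Ez$, so
$$\operatorname{tr}\Sigma\nabla^2g=\operatorname{tr}M\nabla^2g+\operatorname{tr}M'\nabla^2g,\qquad M'=c_1P_{E\cap F_0^\perp}\le\Sigma.$$

The function $g$ is $(\delta\circ P_E)$-Lipschitz, and the range of $M'$ lies in $E$. Lemma 1(iii), (F1) and (28) give
$$|\Pi_s(\operatorname{tr}M'\nabla^2g)|+|\Pi_s(\operatorname{tr}M\nabla^2f_F)|\lesssim h/\sqrt s.$$
By Lemma 1(iii) and (30),
$$|\Pi_s(\operatorname{tr}M\nabla^2(f_F-g))|\lesssim h/(\ell s).$$
We use this last bound for $s\ge n^{-2}$, where its integral is $O(h)$.

For $s<n^{-2}$, Lemma 1(iii) and $\delta\circ P_E\le|\cdot|$ give directly $|\Pi_s(\operatorname{tr}M\nabla^2g)|\lesssim\sqrt{\ell/s}$. This contributes $O(\sqrt\ell/n)=O(h)$. The integral (31) is thus $O(h)$. ∎

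### 4.4. Proof of Theorem 1

Fix $h>0$, and put
$$h_1=\max\Big\{\kappa_dh,\ \big(\ell^{29}\Lambda_n(h)/(n\varphi_d(h))\big)^{1/2}\Big\}\ge n^{-1/2}.$$
If $h_1>1$, the bound is trivial, because $|\widetilde m|\le1$. Otherwise, choose $h_*\in\mathcal H_n\cap[h_1,2h_1]$. By monotonicity, (10) holds at every $h'\in[h_*,1]$.

By Proposition 2, with probability at least $1-C\ell n^{-2}$, we have $|\widehat m_{h'}-m(x_0)|\le C_0h'$ for all $h'\ge h_*$ in $\mathcal H_n$. On this event, (9) gives $\widehat h\le h_*$, and hence $|\widetilde m-m(x_0)|\le3C_0h_*$. The complement contributes $O(\ell n^{-2})=O(h_1^2)$ to the risk. This proves the first inequality in (11). The second follows from Lemma 5. ∎

### 4.5. Proof of Theorem 2

From now on, constants may depend on all fixed parameters, including $\Gamma$ and $x_0$. Since $x_0$ is in the support, $I$ is finite and $h_n\to0$.

For the upper bound, use (11) with $h=2\ell^4h_n$. Then $\Lambda_n(h)\le n(2h_n)^{k+2}$ and $\varphi_d(h)\ge c(2h_n)^k$, which gives the result.

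For the lower bound, we use the two-hypothesis inequality (Tsybakov 2009, Theorem 2.2). Let $\mathbf P_0$ be the law of the sample under a function $m_0$ of the class. Let $\mathbf P_1$ be a mixture of such laws, under functions whose values at $x_0$ differ from $m_0(x_0)$ by at least $\Delta$. If $\mathrm{KL}(\mathbf P_1,\mathbf P_0)=O(1)$, the minimax risk is at least a constant times $\Delta^2$.

Let $B(t)=\cos(3t)(\sin t/t)^2$. It is the characteristic function of a law supported by $\{1\le|\omega|\le5\}$. Also $B(0)=1$, $B(1)<0$ and $B,B'\in L^2\cap L^\infty$. Put $\mathbf B(z)=\prod_{j\le k}B(z_j)$. For $b\le1$, $\|\theta\|\le1$ and $\|\Gamma^{1/2}\theta\|\le\sqrt{\lambda_k}/2$, define
$$\Theta_\theta x=\big(\langle e_1+\theta,x\rangle,\langle e_2,x\rangle,\dots,\langle e_k,x\rangle\big),\qquad m_{\theta,b}(x)=\epsilon_k\,b\,\mathbf B\Big(\frac{\Theta_\theta x-\Theta_0x_0}{b}\Big).$$
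For a small constant $\epsilon_k>0$, this function satisfies $(H_{m,d})$ with $d=|\Theta_\theta\cdot|/2\in\mathcal S$.

The covariance of $\Theta_\theta X$ has eigenvalues in $[\lambda_k/4,4]$. Uniformly in $\theta$, its density is thus bounded below on bounded sets, and is $O((1+|z|^2)^{-1})$. It follows that $m_{\theta,b}\in\mathcal M_k(c)$ for small $c$, and that $\mathbb E\,m_{\theta,b}^2(X)\lesssim b^{k+2}$.

Let $h=h_n/2$ and $J=nh^{k+2}$, so that $J<1+D(h)+I(h)$. If $J\le6(k+1)$, it suffices to compare $0$ and $m_{0,h}$. Otherwise, one of the following cases occurs.

• **The case $I(h)>J/3$.** Take $\theta$ from (17) with $\rho^2=J/3$. The values of $m_{0,h}$ and $m_{\theta,h}$ at $x_0$ differ by at least $\epsilon_kh$. Moreover,
$$m_{\theta,h}(X)-m_{0,h}(X)=\epsilon_k\langle\theta,X\rangle\int_0^1\partial_1\mathbf B\Big(\frac{\Theta_{t\theta}X-\Theta_0x_0}h\Big)dt.$$
By Gaussian conditioning, $\mathbb E[\langle\theta,X\rangle^2\,|\,\Theta_{t\theta}X=z]\lesssim\|\Gamma^{1/2}\theta\|^2(1+|z|^2)$. Hence
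$$\mathrm{KL}(\mathbf P_1,\mathbf P_0)=\tfrac n2\,\mathbb E(m_{\theta,h}-m_{0,h})^2(X)\lesssim nh^k\,h^2/J=1,$$
and the minimax risk is at least a constant times $h^2$.

• **The case $D:=D(h)>J/3$.** The space $\mathbb T=\operatorname{span}(e_{k+1},\dots,e_D)\cap x_0^\perp$ has dimension at least $D/2$. Draw $\theta\in\mathbb T$ so that $\Gamma^{1/2}\theta$ is uniform on the sphere of radius $h$ of $\Gamma^{1/2}\mathbb T$. Then $\|\theta\|\le1$.

With $b=h/\ell$, compare $0$ with the mixture of the functions $m_\theta=m_{\theta,b}$, which all equal $\epsilon_kb$ at $x_0$. Let $\theta'$ be an independent copy of $\theta$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\int\Big(\frac{d\mathbf P_1}{d\mathbf P_0}\Big)^2d\mathbf P_0\le\mathbb E_{\theta,\theta'}\exp\big\{n\mathbb E_X[m_\theta m_{\theta'}]+n\mathbb E_X[m_\theta^2m_{\theta'}^2]\big\}. \tag{32}$$
The second term in the exponent is $O(nb^{k+4})=O(Dh^2)=O(1)$, because $Dh^2\le\operatorname{tr}\Gamma$.

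Let $\varrho$ be the correlation of $\langle\theta,X\rangle$ and $\langle\theta',X\rangle$. These variables are independent of the first $k$ coordinates of $X$. If $|\varrho|\le1/2$ and $|\omega|,|\omega'|\ge1$, then $\langle\omega\theta+\omega'\theta',X\rangle/b$ has variance at least $\ell^2$. Conditioning on the first $k$ coordinates, the Fourier representation of $B$ gives $|\mathbb E_X[m_\theta m_{\theta'}]|\le e^{-\ell^2/2}$.

The event $|\varrho|>1/2$ has probability at most $2e^{-D/16}$, by the spherical cap bound. On it, $n\mathbb E_X[m_\theta m_{\theta'}]\lesssim nb^{k+2}\lesssim D/\ell^3$. Thus (32) is bounded, and so is the Kullback–Leibler divergence. The minimax risk is at least a constant times $h^2/\ell^2$. ∎

### 4.6. Proof of Corollary 1

Almost every $x_0$ has the form $\sum_j\sqrt{\lambda_j}\,\xi_je_j$ with $\sum_{j\le J}\xi_j^2\sim J$. Truncating this series at $J$ costs $\|u\|^2=O(J)$. Summing over dyadic blocks, the squared remainder is $O(J^{1-\alpha})$ under polynomial decay, and exponentially small in $J$ under exponential decay.

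Under exponential decay, we therefore have $D(h)+I(h)=O(\ln(1/h))$. Under polynomial decay, $D(h)\asymp h^{-2/\alpha}$ and $I(h)\lesssim h^{-2/(\alpha-1)}$.

Conversely, let $\|\Gamma^{1/2}u-x_0\|\le h$. If $J$ is a small multiple of $h^{-2/(\alpha-1)}$, then
$$\sum_{j\le J}(\langle u,e_j\rangle-\xi_j)^2\le h^2/\lambda_J\le J/4.$$
This forces $\|u\|^2\gtrsim J$ for small $h$. Hence $I(h)\asymp h^{-2/(\alpha-1)}$.

Finally, $I$ is bounded if $x_0\in\Gamma^{1/2}\mathbb H$. Solving for $h_n$ in each case gives the stated rates. ∎

### 4.7. Proof of Proposition 3

Let $\mu=2/(\alpha-1)$, and take $x_0$ with $I(h)\asymp h^{-\mu}$. Let $b=n^{-\eta_0}$, with $\eta_0>0$ to be chosen. By (17), there is $\theta$ with $\|\theta\|\le1$, $\langle\theta,x_0\rangle=b$ and $\|\Gamma^{1/2}\theta\|\lesssim b^{1+\mu/2}$.

Put $t=\ell b^{1+\mu/2}$, which is at most $b/2$ for large $n$, and $\epsilon=t^{(1-\beta)/\beta}$. Let $\chi_s$ denote truncation to $[-s,s]$, and define
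$$m_0(x)=\tfrac1{12}\chi_1(\langle e_1,x-x_0\rangle),\qquad m_1(x)=\tfrac1{12}\chi_1\big(\langle e_1,x-x_0\rangle+\langle\theta,x\rangle-\chi_t(\langle\theta,x\rangle)\big).$$
We have $|\chi_s(z)-\chi_s(z')|\le\min(2s,|z-z'|)\le2s^{1-\beta}|z-z'|^\beta$. Hence $m_i$ satisfies the Hölder condition for the Hilbertian semi-norm $d_i\in\mathcal S$, where
$$d_0=|\langle e_1,\cdot\rangle|,\qquad d_1=\tfrac13\big(\langle e_1+\theta,\cdot\rangle^2+\epsilon^2\langle\theta,\cdot\rangle^2\big)^{1/2}.$$

The two functions agree on $\{|\langle\theta,x\rangle|\le t\}$, whose complement has probability at most $2e^{-\ell^2/C}$. The total variation distance between the two laws of the sample therefore tends to zero. Since $m_1(x_0)-m_0(x_0)\ge b/24$, any estimator has risk $\gtrsim b^2$ under one of them.

Now take $h=\epsilon b$, which is at least a fixed power of $b$. If $|\langle e_1+\theta,X-x_0\rangle|\le h$ and $|\langle\theta,X\rangle|\le t$, then $d_1(X-x_0)\le h$. Thus $\varphi_{d_1}(h)\gtrsim h$, and clearly $\varphi_{d_0}(h)\gtrsim h$. For small enough $\eta_0$,
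$$h^{2\beta}+\frac{h^{-A}}{n\varphi_{d_i}(h)}\lesssim\ell^2b^{2+\mu(1-\beta)}+b^3,\qquad i=0,1.$$
This is smaller than $b^2$ by a power of $n$. ∎

## References

A. Ait-Saïdi, F. Ferraty, R. Kassa, and P. Vieu. Cross-validated estimations in the single-functional index model. *Statistics*, 42:475–494, 2008.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

K. Benhenni, F. Ferraty, M. Rachdi, and P. Vieu. Local smoothing regression with functional data. *Comput. Statist.*, 22:353–369, 2007.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

T. T. Cai and P. Hall. Prediction in functional linear regression. *Ann. Statist.*, 34:2159–2179, 2006.

G. Chagny and A. Roche. Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electron. J. Stat.*, 8:2352–2404, 2014.

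G. Chagny and A. Roche. Adaptive estimation in the functional nonparametric regression model. *J. Multivariate Anal.*, 146:105–118, 2016.

D. Chen, P. Hall, and H.-G. Müller. Single and multiple index functional regression models with nonparametric link. *Ann. Statist.*, 39:1720–1747, 2011.

F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.

G. Geenens. Curse of dimensionality and related issues in nonparametric functional regression. *Stat. Surv.*, 5:30–43, 2011.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18:131–148, 1995.

A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14:1150–1190, 2008.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133, 2017.

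J. Kuelbs, W. V. Li, and W. Linde. The Gaussian measure of shifted balls. *Probab. Theory Related Fields*, 98:143–162, 1994.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

O. Lepski and N. Serdyukova. Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.*, 42:1–28, 2014.

W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. In *Handbook of Statistics*, vol. 19, pages 533–597. North-Holland, 2001.

A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 6:1745–1778, 2012.

M. Rachdi and P. Vieu. Nonparametric regression for functional data: automatic smoothing parameter selection. *J. Statist. Plann. Inference*, 137:2784–2801, 2007.

N. Serdyukova. Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. Preprint, arXiv:2610.19208, 2026.

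C. Timmermans, L. Delsol, and R. von Sachs. Using Bagidis in nonparametric functional data analysis: predicting from curves with sharp local features. *J. Multivariate Anal.*, 115:421–444, 2013.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.
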